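# A Short Convergence Proof for the Inexact Singular Value Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) completes a partially observed matrix by repeatedly shrinking singular values. In practice the shrinkage is computed only approximately. Bellavia, Bertini, Palitta and Porcelli recently bounded the averaged squared error of the iterates when the shrinkage errors are bounded in the nuclear norm. We give a short, self-contained proof of their theorem. Once the dual iterate is split into its shrinkage and a remainder of bounded spectral norm, one inner-product estimate and a telescoping sum suffice. The two coefficients in the bound improve by factors of at least 16 and 4, and the first becomes optimal. The same estimate shows that the iterates converge whenever the errors tend to zero, whether or not they are summable.

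**Keywords** SVT · matrix completion · inexact SVD · convergence analysis

## 1 Introduction

Matrix completion asks for a low-rank matrix $A\in\mathbb R^{n_1\times n_2}$ of which only the entries indexed by a set $\Omega$ are known. Let $\mathcal P_\Omega$ be the orthogonal projector that sets all other entries to zero. The usual convex model [5] minimizes the nuclear norm:
$$
\min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(A). \tag{1}
$$
The *Singular Value Thresholding* (SVT) algorithm of Cai, Candès and Shen [3] solves a strongly convex regularization of (1). Each iteration needs a singular value decomposition (SVD), which for large matrices has to be approximated.

Errors in gradient-type methods have been studied extensively; see, e.g., [9], and [7] for dual methods. For SVT, Bellavia, Bertini, Palitta and Porcelli [1, Theorem 3.1] proved that errors of nuclear norm at most $\theta_*$ leave an averaged squared error of order $\theta_*^2+\tau\theta_*$. Here $\tau$ is the threshold, and the constants depend only on the step sizes. Theirs is the only proof of this result that we know. Their later paper [2] treats random errors by means of Fenchel duality and Bregman distances. Its main estimate requires step sizes at most $1/2$ and contains the accumulated sum of the squared errors, so it does not give the theorem of [1].

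In this note we prove that theorem by a shorter argument. We keep two ideas from earlier work. The quantity that telescopes is the squared distance to a dual solution, as in [3], and the error is paired with a matrix of bounded spectral norm, as in [1].

The simplification comes from splitting the dual iterate at the outset into its shrinkage and a bounded remainder, and using monotonicity for the remainder alone. The splitting is an instance of Moreau's decomposition [6]. It is used in [4] to compute the shrinkage and in [8] to bound the error of an approximate shrinkage. In [1] it serves to derive Lanczos stopping rules.

We write $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\|X\|_F\le\|X\|_*$. A matrix $Y$ is *supported on $\Omega$* if $\mathcal P_\Omega(Y)=Y$.

### Contributions

- An elementary proof of [1, Theorem 3.1] and of its corollary, with smaller constants.
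- As a by-product, convergence of inexact SVT whenever the errors tend to zero.

Section 2 recalls the algorithm and sets up the splitting. Section 3.1 proves the theorem, and section 3.2 treats vanishing errors. Section 4 gives two examples on the sharpness of the statement, and section 5 concludes. The Appendix proves the standard optimality condition that we use, so no proof below depends on a cited result.

## 2 Preliminaries

This section fixes the setting and records the facts about the nuclear norm that the proof needs.

### 2.1 The SVT algorithm

Fix $\tau>0$. If $Y=\sum_i\sigma_iu_iv_i^T$ is an SVD, the *shrinkage* of $Y$ is
$$
\mathcal S_\tau(Y)=\sum_i(\sigma_i-\tau)_+\,u_iv_i^T,\qquad (t)_+=\max(t,0).
$$
SVT is the iteration $X^k=\mathcal S_\tau(Y^{k-1})$, $Y^k=Y^{k-1}+\delta_k\mathcal P_\Omega(A-X^k)$, started from a matrix $Y^0$ supported on $\Omega$. Its target is the unique solution $X^*$ of
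$$
\min_X\ f_\tau(X)=\tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad\mathcal P_\Omega(X)=\mathcal P_\Omega(A). \tag{2}
$$
As in [1, 3], the step sizes satisfy
$$
0<\inf_k\delta_k\le\sup_k\delta_k<2. \tag{3}
$$
We put $\gamma=\sup_k\delta_k$ and $\beta=\inf_k(2\delta_k-\delta_k^2)>0$.

### 2.2 Aligned matrices

Expanding an arbitrary matrix $X=\sum_i\sigma_iu_iv_i^T$ in its SVD gives
$$
|\langle W,X\rangle|\le\sum_i\sigma_i\,|u_i^TWv_i|\le\tau\|X\|_*\qquad\text{whenever }\|W\|_2\le\tau. \tag{4}
$$

**Definition 2.1.** A matrix $W$ is *aligned* with $X$ if $\|W\|_2\le\tau$ and $\langle W,X\rangle=\tau\|X\|_*$.

This is the familiar condition that $W$ be a subgradient of $\tau\|\cdot\|_*$ at $X$, but we use only the definition as stated.

For every $Y$, the remainder $Y-\mathcal S_\tau(Y)=\sum_i\min(\sigma_i,\tau)u_iv_i^T$ is aligned with $\mathcal S_\tau(Y)$, because $\min(\sigma,\tau)(\sigma-\tau)_+=\tau(\sigma-\tau)_+$. A second aligned pair comes from the optimality condition for (2), which is proved in the Appendix.

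**Lemma 2.1.** *There is a matrix $W^*$ aligned with $X^*$ such that $Y^*=X^*+W^*$ is supported on $\Omega$.*

## 3 The inexact SVT method

We now allow an arbitrary error $\Delta^k$ in the $k$th shrinkage. Starting from $\widetilde Y^0$ supported on $\Omega$, define
$$
\widetilde X^k=\mathcal S_\tau(\widetilde Y^{k-1})+\Delta^k,\qquad
\widetilde Y^k=\widetilde Y^{k-1}+\delta_k\,\mathcal P_\Omega(A-\widetilde X^k),\qquad k\ge1. \tag{5}
$$
Every $\widetilde Y^k$ is then supported on $\Omega$. To index the averages as in [1], we let $\widetilde X^0$ be any matrix.

### 3.1 Convergence analysis

**Theorem 3.1.** *Let $\{\widetilde X^k\}$ be generated by (5) with step sizes satisfying (3), and let $Y^*$ be as in Lemma 2.1. For every $K\ge1$,*
$$
\sum_{k=1}^K\|\widetilde X^k-X^*\|_F^2\le\frac2\beta\|\widetilde Y^0-Y^*\|_F^2+\sum_{k=1}^K\Big(\frac{4\gamma^2}{\beta^2}\|\Delta^k\|_F^2+\frac{8\tau\gamma}{\beta}\|\Delta^k\|_*\Big). \tag{6}
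$$
*In particular, if $\|\Delta^k\|_*\le\theta_*$ for all $k$, then*
$$
\limsup_{K\to\infty}\ \sum_{k=0}^K\frac{\|\widetilde X^k-X^*\|_F^2}{K+1}\le\frac{4\gamma^2}{\beta^2}\,\theta_*^2+\frac{8\tau\gamma}{\beta}\,\theta_*. \tag{7}
$$

*Proof.* Put $E^k=\widetilde X^k-X^*$, and split $\widetilde Y^{k-1}=S^k+W^k$ with $S^k=\mathcal S_\tau(\widetilde Y^{k-1})$. Then $S^k-X^*=E^k-\Delta^k$. Since $W^k$ is aligned with $S^k$ and $W^*$ with $X^*$, (4) gives
$$
\langle W^k-W^*,E^k-\Delta^k\rangle=\big(\tau\|S^k\|_*-\langle W^*,S^k\rangle\big)+\big(\tau\|X^*\|_*-\langle W^k,X^*\rangle\big)\ge0 .
$$
Hence $\langle W^k-W^*,E^k\rangle\ge\langle W^k-W^*,\Delta^k\rangle\ge-2\tau\|\Delta^k\|_*$, again by (4). As $\widetilde Y^{k-1}-Y^*=E^k-\Delta^k+(W^k-W^*)$, it follows that
$$
\langle\widetilde Y^{k-1}-Y^*,E^k\rangle\ge\|E^k\|_F^2-\|\Delta^k\|_F\|E^k\|_F-2\tau\|\Delta^k\|_*. \tag{8}
$$

Let $r_k=\|\widetilde Y^k-Y^*\|_F$. Both $\widetilde Y^{k-1}$ and $Y^*$ are supported on $\Omega$, and $\mathcal P_\Omega(A)=\mathcal P_\Omega(X^*)$. Therefore $\widetilde Y^k-Y^*=\mathcal P_\Omega(\widetilde Y^{k-1}-Y^*-\delta_kE^k)$. Dropping the projector and using (8), we obtain
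$$
\begin{aligned}
r_k^2&\le r_{k-1}^2-2\delta_k\langle\widetilde Y^{k-1}-Y^*,E^k\rangle+\delta_k^2\|E^k\|_F^2\\
&\le r_{k-1}^2-\beta\|E^k\|_F^2+2\gamma\|\Delta^k\|_F\|E^k\|_F+4\tau\gamma\|\Delta^k\|_*\\
&\le r_{k-1}^2-\frac\beta2\|E^k\|_F^2+\frac{2\gamma^2}{\beta}\|\Delta^k\|_F^2+4\tau\gamma\|\Delta^k\|_* ,
\end{aligned} \tag{9}
$$
where the last step is $(\beta\|E^k\|_F-2\gamma\|\Delta^k\|_F)^2\ge0$. Summing over $k=1,\dots,K$ and using $r_K^2\ge0$ gives (6). For (7), add the term $k=0$, divide by $K+1$ and use $\|\Delta^k\|_F\le\|\Delta^k\|_*\le\theta_*$. ∎

The bound in [1, Theorem 3.1] is
$$
\Big(\frac{64\gamma^2}{\beta^2}+1\Big)\theta_*^2+\frac{32\tau\gamma}{\beta}\,\theta_*,
$$
so it follows from (7). The limit written there must be read as an upper limit. The condition that $\widetilde Y^0$ be supported on $\Omega$ is implicit there, since the proof identifies $\mathcal S_\tau(\widetilde Y^{k-1})$ with $\mathcal S_\tau(\mathcal P_\Omega(\widetilde Y^{k-1}))$. Example 4.2 shows that both conventions are necessary.

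To see where the saving occurs, recall that the proof in [1] applies strong monotonicity to the whole of $\partial f_\tau$. This produces a second distance, $\|\widetilde X^k-\Delta^k-X^*\|_F$, and an inner product of $\Delta^k$ with subgradients of $f_\tau$. The inner product is handled by the sum rule, the explicit subdifferential of the nuclear norm and von Neumann's trace inequality. The second distance is then removed by a reverse triangle inequality, two Young inequalities with separate parameters, and a convexity estimate. In (8) the term $\|E^k\|_F^2$ comes from an identity, so the second distance never appears and only one square has to be completed.

The result on summable errors [1, Corollary 3.1] is also immediate.

**Corollary 3.1.** *If (3) holds and $\sum_k\|\Delta^k\|_*<\infty$, then $\sum_k\|\widetilde X^k-X^*\|_F^2<\infty$. In particular $\widetilde X^k\to X^*$.*

*Proof.* Since $\sum_k\|\Delta^k\|_F^2\le(\sum_k\|\Delta^k\|_*)^2$, the right-hand side of (6) is bounded in $K$. ∎

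### 3.2 The case of vanishing errors

This subsection is not needed for the results of [1]. It shows that (9) gives convergence without summability, as the general stability theory of gradient methods [9] would suggest.

**Proposition 3.1.** *If (3) holds and $\Delta^k\to0$, then $\widetilde X^k\to X^*$.*

*Proof.* Let $\mathcal M$ be the set of all matrices $Y^*$ with the properties in Lemma 2.1, and let $d_k$ be the Frobenius distance from $\widetilde Y^k$ to $\mathcal M$. Inequality (9) holds for each $Y^*\in\mathcal M$. Taking infima gives
$$
d_k^2\le d_{k-1}^2-\frac\beta2\|E^k\|_F^2+\varepsilon_k,\qquad \varepsilon_k=\frac{2\gamma^2}{\beta}\|\Delta^k\|_F^2+4\tau\gamma\|\Delta^k\|_*\to0. \tag{10}
$$
Let $I$ be the set of indices $k$ with $\frac\beta2\|E^k\|_F^2\le\varepsilon_k+1/k$. For $k\notin I$ we have $d_k^2\le d_{k-1}^2-1/k$. The harmonic series diverges, so $I$ is infinite.

Along $I$ we have $E^k\to0$, and hence $S^k\to X^*$. The matrices $\widetilde Y^{k-1}=S^k+W^k$, $k\in I$, are therefore bounded. Their cluster points lie in $\mathcal M$, because alignment and support are preserved under limits. Thus $d_{k-1}\to0$ along $I$, and by (10) also $d_k\to0$ along $I$.

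Since $d_k\le d_{k-1}$ for $k\notin I$, the whole sequence $d_k$ tends to zero. Now (10) gives $E^k\to0$. ∎

In [1, section 3.2] the Lanczos process is stopped when an estimate of $\|\Delta^k\|_F^2$ falls below $C/k^{2+\epsilon}$. Whenever that estimate is a true upper bound, Proposition 3.1 allows any tolerances that tend to zero.

## 4 Examples

The first example concerns the constants in Theorem 3.1, and the second its formulation.

**Example 4.1.** Let $n_1=n_2=1$, $\Omega=\{(1,1)\}$ and $\delta_k=\delta\in(0,2)$. Put $\rho=\delta\theta_*/(2-\delta)$, and choose $A>\rho$, $\widetilde Y^0=A+\tau-\rho$ and $\Delta^k=(-1)^k\theta_*$. Since $\delta(\rho+\theta_*)=2\rho$, induction gives
$$
\widetilde Y^{k-1}=A+\tau+(-1)^k\rho,\qquad \widetilde X^k=A+(-1)^k(\rho+\theta_*).
$$
Here $X^*=A$, so every squared error equals $4\theta_*^2/(2-\delta)^2=4\gamma^2\theta_*^2/\beta^2$. As $\tau$ can be arbitrarily small, the factor 4 in (7) cannot be reduced.

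**Example 4.2.** Let $n_1=1$, $n_2=2$, $\Omega=\{(1,1)\}$ and $A=0$, so that $X^*=0$.

If $\widetilde Y^0=(0,\tau+1)$ and $\Delta^k=0$, then $\widetilde X^k=(0,1)$ for all $k\ge1$. Without the support condition, both (7) and the bound of [1] therefore fail for small $\theta_*$.

If $\widetilde Y^0=0$ and $\Delta^k=(0,\eta_k)$, then $\widetilde X^k=\Delta^k$. Let $\eta_k$ be alternately $0$ and $\theta_*$ on the blocks $2^j\le k<2^{j+1}$. The averages in (7) then have both $\theta_*^2/3$ and $2\theta_*^2/3$ as cluster points, so their limit does not exist.

## 5 Conclusions

The error bound for inexact SVT reduces to the single estimate (8), which follows from splitting the dual iterate into its shrinkage and a bounded remainder. This gives the theorem of [1] with smaller constants, its corollary on summable errors, and convergence under vanishing errors. The coefficient of $\theta_*^2$ in (7) is optimal. We have not determined the best coefficient of $\tau\theta_*$.

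## Appendix

Lemma 2.1 is the Lagrange multiplier rule for (2), which [1] takes as known. We include a direct proof, which also gives existence and uniqueness of $X^*$.

*Proof of Lemma 2.1.* Let $W^*$ maximize
$$
\varphi(W)=\langle W,\mathcal P_\Omega(A)\rangle-\tfrac12\|W-\mathcal P_\Omega(W)\|_F^2
$$
over the compact convex set $\{W:\|W\|_2\le\tau\}$, and put $X=\nabla\varphi(W^*)=\mathcal P_\Omega(A+W^*)-W^*$. Then $X$ is feasible for (2), and $X+W^*$ is supported on $\Omega$.

By maximality, $\langle W-W^*,X\rangle\le0$ whenever $\|W\|_2\le\tau$. Take $W=\tau\sum_iu_iv_i^T$, where $X=\sum_i\sigma_iu_iv_i^T$ is an SVD. This gives $\langle W^*,X\rangle\ge\tau\|X\|_*$, so $W^*$ is aligned with $X$ by (4).

Every feasible matrix has the form $X+H$ with $\mathcal P_\Omega(H)=0$. For such $H$ we have $\langle X+W^*,H\rangle=0$, and (4) yields
$$
f_\tau(X+H)\ge\langle W^*,X+H\rangle+\tfrac12\|X+H\|_F^2=f_\tau(X)+\tfrac12\|H\|_F^2 .
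$$
Hence $X$ is the unique solution $X^*$ of (2). ∎
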